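# A Symmetry Proof of the Optimality Theorems for Validation Residuals

Claude

*Autonomous unpublished manuscript*

A single short proof is given of the two theorems of Picard and Cook (1984) on minimum-variance unbiased quadratic assessment of a fitted regression model. As in their article, the errors are independent and identically distributed, with zero skewness and finite fourth moment. Either the excess kurtosis is zero or the validation design matches the region of prediction in its second moments. The proof uses a change of sign, an interchange of two coordinates, and one coefficient of a polynomial. It needs neither the variance formula for quadratic forms nor the completeness of a sufficient statistic.

KEY WORDS: Data splitting; Kurtosis; Prediction; Quadratic estimation; Symmetry.

## 1. INTRODUCTION

When part of a data set is withheld from model fitting, the errors made in predicting it can be used to estimate the mean squared error of future predictions. Many quadratic forms in these errors are unbiased for the purpose. Assuming errors with zero skewness and finite fourth moment, Picard and Cook (1984) identified the least variable form in two situations. Their Theorem 1 allows any kurtosis but requires a matched validation design. Their Theorem 2 allows any region of prediction but requires zero excess kurtosis.

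This article proves both theorems at once, including the uniqueness that the original proofs establish. For normal errors, symmetry shows that the proposed estimator is uncorrelated with its difference from any competitor. For other errors, this covariance changes only through the fourth powers of the individual errors, and the hypothesis of either theorem makes the change zero.

Section 2 describes the problem and earlier work, Section 3 states the results, and Section 4 gives two examples. Section 5 compares the argument with its predecessors. The complete proofs are in the Appendix.

## 2. MOTIVATION AND BACKGROUND

### 2.1 The Assessment Problem

Let the $n$ validation observations follow $\mathbf Y=\mathbf V\boldsymbol\beta+\boldsymbol\epsilon$, where $\mathbf V$ is a known $n\times p$ matrix of rank $p$. Throughout, the $\epsilon_i$ are independent and identically distributed with

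$$E\epsilon_i=0,\qquad E\epsilon_i^2=\sigma^2>0,\qquad E\epsilon_i^3=0,\qquad E\epsilon_i^4=(3+\gamma)\sigma^4<\infty. \tag{2.1}$$

An estimator $\hat{\boldsymbol\beta}$, independent of $\boldsymbol\epsilon$, has been obtained from other data by any method. All moments below are conditional on $\hat{\boldsymbol\beta}=\boldsymbol\beta_0$. Thus $\boldsymbol\delta=\boldsymbol\beta-\boldsymbol\beta_0$ is a fixed vector, and the validation residuals are

$$\mathbf r=\mathbf Y-\mathbf V\boldsymbol\beta_0=\mathbf V\boldsymbol\delta+\boldsymbol\epsilon .$$

The quantity to be estimated is the integrated mean squared error $\sigma^2+\boldsymbol\delta^T\mathbf C\boldsymbol\delta$, where $\mathbf C$ is the given second-moment matrix of the future carriers. For any symmetric $\mathbf Q$,

$$E(\mathbf r^T\mathbf Q\mathbf r)=\sigma^2\operatorname{tr}\mathbf Q+\boldsymbol\delta^T\mathbf V^T\mathbf Q\mathbf V\boldsymbol\delta. \tag{2.2}$$

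The unbiased quadratic forms therefore correspond to the class

$$U=\{\mathbf Q:\ \mathbf Q=\mathbf Q^T,\ \operatorname{tr}\mathbf Q=1,\ \mathbf V^T\mathbf Q\mathbf V=\mathbf C\}.$$

### 2.2 Earlier Work

Picard and Cook, drawing on Picard (1981), quote the formula for the variance of a noncentral quadratic form. For each theorem they expand it about the proposed optimum and note that the cross terms vanish.

The problem belongs to an older theory of quadratic estimation, begun by Hsu (1938) for $\sigma^2$ alone and continued by Rao (1952). The closest classical result is that of Atiqullah (1962): the residual mean square is best among nonnegative unbiased quadratic estimators of $\sigma^2$ if $\gamma=0$ or if all leverages are equal. The same two alternatives appear below. Seely (1971) and Pukelsheim (1976) developed general linear-space treatments, and Volaufová and Volauf (1989) studied quadratic functions of regression parameters under symmetric errors.

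Normal theory offers another short route to Theorem 2. Under normality, the proposed estimator is a function of a complete sufficient statistic and so is optimal by the theorem of Lehmann and Scheffé (1950). Optimality among quadratic forms then persists when $\gamma=0$, because their variances involve only four moments. This route relies on completeness, and it needs a further argument for Theorem 1 when $\gamma\ne0$.

The devices used here are also classical. They are the zero-covariance criterion for minimum variance (Lehmann and Scheffé 1950; Rao 1952), the canonical coordinates of the linear model (Scheffé 1959), the use of symmetry in unbiased estimation (Halmos 1946), and comparison with normal variables having the same low moments (Lindeberg 1922). The contribution is their arrangement into one elementary proof.

## 3. FORMAL DEVELOPMENTS

Write $\mathbf G=(\mathbf V^T\mathbf V)^{-1}$. The theorems of Picard and Cook are as follows. Both assume (2.1) and hold for every $\boldsymbol\delta$ and $\sigma^2$.

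*Theorem 1.* Let $\mathbf C=\mathbf V^T\mathbf V/n$. Whatever the value of $\gamma$, the matrix $\mathbf Q_0=\mathbf I/n$ gives the smallest variance of $\mathbf r^T\mathbf Q\mathbf r$ in $U$. It is the only minimizer if $\gamma>-2$.

*Theorem 2.* Let $\gamma=0$ and let $\mathbf C$ be arbitrary. The smallest variance of $\mathbf r^T\mathbf Q\mathbf r$ in $U$ is attained by, and only by,

$$\mathbf Q_0=\mathbf V\mathbf G\mathbf C\mathbf G\mathbf V^T+k(\mathbf I-\mathbf V\mathbf G\mathbf V^T),\qquad k=\frac{1-\operatorname{tr}\mathbf G\mathbf C}{n-p}. \tag{3.1}$$

Here $n>p$, as the definition of $k$ requires.

Both matrices belong to $U$. This is immediate for $\mathbf I/n$, and (3.1) gives $\mathbf V^T\mathbf Q_0\mathbf V=\mathbf C$ and $\operatorname{tr}\mathbf Q_0=\operatorname{tr}\mathbf G\mathbf C+k(n-p)=1$. Both also have the form

$$\mathbf Q_0=k\mathbf I+\mathbf V\mathbf A\mathbf V^T, \tag{3.2}$$

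with $k$ a scalar and $\mathbf A$ symmetric. In Theorem 1, $k=1/n$ and $\mathbf A=\mathbf 0$. In Theorem 2, $\mathbf A=\mathbf G\mathbf C\mathbf G-k\mathbf G$.

Any member of $U$ can be written as $\mathbf Q_0+\mathbf R$, where $\mathbf R$ is symmetric and

$$\operatorname{tr}\mathbf R=0,\qquad \mathbf V^T\mathbf R\mathbf V=\mathbf 0. \tag{3.3}$$

The corresponding estimator is $T+D$, with $T=\mathbf r^T\mathbf Q_0\mathbf r$ and $D=\mathbf r^T\mathbf R\mathbf r$. Both theorems follow from one identity.

*Lemma.* Under (2.1), (3.2), and (3.3),

$$\operatorname{cov}(T,D)=\gamma\sigma^4\sum_{i=1}^n(\mathbf Q_0)_{ii}\mathbf R_{ii}. \tag{3.4}$$

The Lemma and the theorems are proved in the Appendix.

## 4. EXAMPLES

### 4.1 Factorial Designs

Since $\operatorname{tr}\mathbf R=0$, the covariance (3.4) vanishes whenever $\mathbf Q_0$ has equal diagonal elements. In that case (3.1) is optimal for every $\gamma$, in analogy with Atiqullah's result.

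Suppose, for instance, that $n>p$ and that $\mathbf V$ has orthogonal columns with entries $\pm1$, as in the factorial simulation of Picard and Cook. If $\mathbf C$ is diagonal, then so is $\mathbf A$, and every diagonal element of $\mathbf Q_0$ equals $k+\operatorname{tr}\mathbf A$. No condition on the kurtosis is then needed, even if $\mathbf C\neq\mathbf V^T\mathbf V/n$.

### 4.2 The Role of Kurtosis

The kurtosis condition cannot be dropped from Theorem 2 in general. Take $\mathbf V=(1,2)^T$ and $\mathbf C=1$. Then (3.1) and (3.3) are satisfied by

$$\mathbf Q_0=\frac1{25}\begin{pmatrix}17&-6\\-6&8\end{pmatrix},\qquad \mathbf R=\begin{pmatrix}4&3\\3&-4\end{pmatrix},$$

and (3.4) gives $\operatorname{cov}(T,D)=36\gamma\sigma^4/25$. If $\gamma\neq0$, the unbiased estimator $T+tD$ has smaller variance than $T$ for all small $t$ of sign opposite to $\gamma$.

## 5. CONCLUDING REMARKS

The original proofs make two matrix expansions of a variance formula whose own derivation requires sorting fourth-order products by their index patterns. Here no variance is evaluated, and the only fourth-order calculation is reading off the coefficient of $\epsilon_i^4$. The nonzero part of $\boldsymbol\delta$ requires no separate treatment, because the symmetries leave the mean of $\mathbf r$ fixed.

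Compared with the normal-theory route, a sign change and an interchange replace sufficiency and completeness, and Theorem 1 is covered by the same calculation as Theorem 2. These are the respects in which the proof is simpler. It does not address the optimum for general $\gamma$ and $\mathbf C$, which was obtained by Picard (1981) and lies outside the two theorems.

## APPENDIX

*Proof of the Lemma.* By (2.2) and (3.3), $ED=0$. The covariance is therefore $E(TD)$.

Suppose first that the errors are $N(0,\sigma^2)$. Choose an orthonormal basis $\mathbf u_1,\dots,\mathbf u_n$ of $R^n$ whose first $p$ members span the columns of $\mathbf V$, and put $z_j=\mathbf u_j^T\mathbf r$. The $z_j$ are independent, and those with $j>p$ are $N(0,\sigma^2)$. By (3.2),

$$T=k\sum_{j=1}^n z_j^2+(\text{a function of }z_1,\dots,z_p).$$

Changing the sign of a $z_j$ with $j>p$, or interchanging two such coordinates, thus alters neither $T$ nor the joint distribution of the $z$'s. Hence, for $j>p$,

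$$E(Tz_iz_j)=0\quad(i\neq j),\qquad E(Tz_j^2)=c, \tag{A.1}$$

where $c$ does not depend on $j$. Now $D=\sum_{i,j}a_{ij}z_iz_j$ with $a_{ij}=\mathbf u_i^T\mathbf R\mathbf u_j$, and (3.3) gives $a_{ij}=0$ when both $i,j\le p$. By (A.1),

$$E(TD)=c\sum_{j>p}a_{jj}=c\operatorname{tr}\mathbf R=0. \tag{A.2}$$

Now let the errors have any distribution satisfying (2.1). The product $TD$ is a polynomial of degree at most 4 in $\epsilon_1,\dots,\epsilon_n$. The errors are independent and share their first three moments with $N(0,\sigma^2)$. Every monomial therefore has the same expectation as in the normal case, except for the $\epsilon_i^4$, whose expectations differ from the normal value by $\gamma\sigma^4$. The coefficient of $\epsilon_i^4$ in $TD$ is the product of the coefficients of $\epsilon_i^2$ in $T$ and in $D$, namely $(\mathbf Q_0)_{ii}\mathbf R_{ii}$. Adding these corrections to (A.2) gives (3.4). ∎

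*Proof of Theorems 1 and 2.* In Theorem 1, the sum in (3.4) is $\operatorname{tr}\mathbf R/n=0$. In Theorem 2, $\gamma=0$. In either case,

$$\operatorname{var}(T+D)=\operatorname{var}T+\operatorname{var}D\ \ge\ \operatorname{var}T, \tag{A.3}$$

which proves optimality.

For uniqueness, let $\gamma>-2$. The support $S$ of $\epsilon_i$ then has at least three points. Otherwise $(\epsilon_i-a)(\epsilon_i-b)=0$ almost surely for some $a$ and $b$. Multiplying by $\epsilon_i$ and taking expectations gives $a+b=0$, so that $\epsilon_i^2$ is constant and $\gamma=-2$.

Equality in (A.3) forces $D=ED=0$ almost surely. By continuity, $D$ then vanishes on $S^n$ as a polynomial in $\boldsymbol\epsilon$. A quadratic in one variable with three roots is zero. Applying this one variable at a time shows that $D$ is the zero polynomial. Its second-degree part is $\boldsymbol\epsilon^T\mathbf R\boldsymbol\epsilon$ with $\mathbf R$ symmetric, so $\mathbf R=\mathbf 0$. ∎
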